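# Mean-Preserving Bootstrap Calibration with Applications in the Reliability Assessment of Very Large Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system often has many more components than there are test units per component. Higher-order confidence limits for system reliability, including the double bootstrap of Gong, He and Li (2025) with coverage error $O(n^{-1})$, are justified only for a fixed system and mission time. We show that the coverage of that method can tend to zero for a system with $n^3$ components. We then construct a lower confidence limit from resamples that preserve each component reliability in mean. Its coverage error is smaller than any prescribed power of $1/n$, uniformly over all coherent systems whose total test size and reliability odds are at most $\exp(n^{1/2-\eta})$, for any $\eta>0$. The limit lies in $[0,1]$, never bends back, and has the first-order precision of the delta method. The exponent $1/2$ cannot be increased by any method. The proof replaces Edgeworth expansions by a hypercontractive inequality for reliability polynomials.

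*Keywords:* System reliability assessment; Iterated bootstrap; Log-location-scale family; Bend back; Hypercontractivity.

## 1 Introduction

System reliability assessment (SRA) asks for a lower confidence limit (LCL) on the probability $R(t)$ that a system survives to time $t$, when only its components have been tested. The construction of Buehler (1957) guarantees at least the nominal coverage, but it requires a global optimization over all component parameters. Li (2026) recently gave a certified computation, implemented for one and two binomial components. Larger systems are usually treated by the delta method or its Cornish–Fisher refinements (Winterbottom, 1980; Li et al., 2020). These limits may leave $[0,1]$, and they may increase with $t$, which is called bending back (Hong et al., 2008).

The work closest to ours is that of Gong, He and Li (2025), who introduced the double bootstrap percentile with transformed resamples (DBPT). Their Theorem 4 states that this LCL lies in $[0,1]$ and has coverage $1-\alpha+O(n^{-1})$. They leave the elimination of bend-back open. In fixed dimension, higher orders are available from general theory. Each bootstrap iteration gains a factor $n^{-1/2}$ (Beran, 1987; Hall and Martin, 1988), or $n^{-1}$ if one resamples at constrained estimates (Lee and Young, 2005). He, Lam and Yan (2026) obtain one-sided error $O(n^{-1})$ with very few inner resamples.

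In SRA, the constants in these expansions depend on the system and the mission time. The expansions therefore give no guarantee when the number of components exceeds $n$, or when $R(t)$ approaches one.

This article gives a higher-order theorem whose constants depend on neither. The difficulty of a problem is measured by
$$L=\log\frac{N}{R(t)\{1-R(t)\}},\tag{1}$$
where $N$ is the total number of tested units. Our contributions are as follows. First, we prove that DBPT can have vanishing coverage when $L$ is only of order $\log n$. Second, we construct an LCL with any prescribed order of accuracy, uniformly over all coherent structures, parameters and unequal sample sizes with $L\le n^{1/2-\eta}$. Third, this LCL is monotone in $t$ for every data set and loses no first-order precision. Finally, we prove that no LCL can be both asymptotically exact and this precise once $L/\sqrt n\to\infty$.

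Several ideas are borrowed. The transformed resamples are those of Gong, He and Li, and the calibration follows Hall and Martin. Bias reduction through compositions of random maps was developed by Koltchinskii and Zhilova (2021), for dimension below $n$. Applying hypercontractivity to the derivatives of a monotone Boolean function goes back to Kahn, Kalai and Linial (1988). Control of higher-order terms by first-order influences is due to Talagrand (1996) and Benjamini, Kalai and Schramm (1999). Our integration by parts is in the spirit of Watanabe (1987), and the impossibility proof adapts an argument of Hirano and Porter (2012).

Section 2 describes the model. Section 3 presents the method and the main theorem. Section 4 shows that its range is sharp, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2 System Reliability Assessment

### 2.1 Systems and lifetime models

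A coherent system with $s$ independent components has reliability $\psi(r_1,\dots,r_s)$. Here $\psi$ is the multilinear extension of a nondecreasing function $\{0,1\}^s\to\{0,1\}$, and $r_i=1-q_i$ is the reliability of component $i$. The importance $I_i=\partial\psi/\partial r_i$ is the probability that component $i$ is pivotal.

We observe independent log-lifetimes $x_{ij}=\mu_i+\sigma_iZ_{ij}$, $j\le n_i$. The $Z_{ij}$ have a known distribution $F_i$, standardized to mean zero and variance one, and $(\mu_i,\sigma_i)$ is unknown. Put $n=\min_i n_i$ and $N=\sum_i n_i$. Write $\bar F=1-F$, $\langle z\rangle=(1+z^2)^{1/2}$ and $\ell=2-\log(F\bar F)$.

**Assumption A.** The $F_i$ come from a fixed finite list. Each has a positive log-concave density $f$ such that, for some $K$ and all real $z$:

1. $K^{-1}F\bar F\le\langle z\rangle f\le KF\bar F\,\ell\log\ell$ at $z$.
2. $f'/f$ extends analytically to the disc about $z$ of radius $\langle z\rangle/\{K\log\ell(z)\}$, and its modulus there is at most $K\ell(z)\log\ell(z)/\langle z\rangle$.

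**Remark.** Standardization only changes $K$, so the usual models can be checked in their usual form.

- **Log-normal:** $f'/f=-z$, $\ell\asymp\langle z\rangle^2$ and $f\asymp\langle z\rangle F\bar F$.
- **Log-logistic:** $f'/f=-\tanh(z/2)$, $\ell\asymp\langle z\rangle$ and $f=F\bar F$.
- **Weibull:** $f'/f=1-e^z$. For $z\le0$, $\ell\asymp\langle z\rangle$ and $f\asymp F$. For $z>0$, $\ell\asymp e^z$ and $f=e^z\bar F$.

All three satisfy Assumption A. Exponential components are treated as Weibull.

It is convenient to use the coordinates
$$z_i(t)=\frac{\log t-\mu_i}{\sigma_i},\qquad y_i=\operatorname{arsinh}z_i,\qquad r_i(y_i)=\bar F_i(\sinh y_i).$$
With $\mathcal R(y)=\psi\{r_1(y_1),\dots,r_s(y_s)\}$, we have $R(t)=\mathcal R\{y(t)\}$.

### 2.2 The normal approximation

Estimate $\mu_i$ and $\sigma_i$ by the sample mean and standard deviation. The resulting estimate of $z_i$ is
$$\hat z_i=(z_i-\bar Z_i)/M_i,\tag{2}$$
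where $\bar Z_i$ and $M_i$ are the sample mean and standard deviation of the $Z_{ij}$. The linear term in the error of the plug-in estimate of $\mathcal R(y)$ is
$$\mathcal H(y)=\sum_{i=1}^sI_iH_i,\qquad H_i=\frac{f_i(z_i)}{n_i}\sum_{j=1}^{n_i}\Big\{Z_{ij}+\frac{z_i}2(Z_{ij}^2-1)\Big\}.$$
Its standard deviation $\tau_D(y)$ is the delta-method standard error, which is available in closed form. By the Berry–Esseen theorem, the distribution function of $\mathcal H/\tau_D$ is within $Cn^{-1/2}$ of $\Phi$.

The covariance matrix of $(Z_{ij},Z_{ij}^2)$ is nonsingular, so
$$\tau_D^2\asymp\sum_i\frac{(I_ir_i')^2}{n_i}\ge\frac cN\Big(\sum_iI_ir_iq_i\Big)^2\ge\frac cN\mathcal R^2(1-\mathcal R)^2.\tag{3}$$
The first inequality uses Assumption A1 and Cauchy–Schwarz. The second is the Efron–Stein inequality for the state of the system.

Let $c_0=\Phi^{-1}(1-\alpha)$. For a fixed system, the delta-method LCL equals $R(t)+\mathcal H-c_0\tau_D+o_P(\tau_D)$. We use this expansion as the benchmark for precision.

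## 3 A Mean-Preserving Bootstrap for System Reliability Assessment

Section 3.1 explains why ordinary resampling fails in large systems. Section 3.2 corrects the resamples, and Section 3.3 defines the LCL.

### 3.1 Transformed resamples in large systems

DBPT produces $B$ first-layer replicates by applying (2) to $\hat z_i$ with fresh pairs $(\bar Z_i,M_i)$. Its second layer selects one of these replicates as the LCL; we read a selected rank of zero as rank one. Each application of (2) biases a component reliability by order $1/n$, and these biases accumulate over components.

**Proposition 1.** *Consider $s=n^3$ log-normal components with $n_i=n$ and $r_i=\Phi(1/2)$. Let the system work when at least $s\Phi(1/2)$ of them work. Then $R(t)\to1/2$. If $\log B=o(n)$, every LCL selected from the first-layer replicates has coverage tending to zero.*

### 3.2 Mean-preserving resamples

Because $\psi$ is multilinear, unbiased component estimates give an unbiased system estimate for every structure. We therefore remove the bias component by component, and we do so at every layer of resampling.

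Fix $\eta\in(0,1/2)$ and put
$$k=\lceil8n^{1/2-\eta}\rceil,\qquad\nu=e^{-k},\qquad w_i(y)=|r_i'(y)|+\nu\operatorname{sech}y.$$
Let $a_i(y)=\operatorname{arsinh}\{(\sinh y-\bar Z_i)/M_i\}$ and $\mathsf P_iu=E(u\circ a_i)$. Define $g_i$ and $\beta_i$ by
$$g_i=\sum_{j=1}^k(\mathrm{Id}-\mathsf P_i)^jr_i,\qquad\int_y^{\beta_i(y)}w_i(x)\,dx=-g_i(y).\tag{4}$$
Lemma 2 shows that, for large $n$, $\beta_i$ is well defined and increasing. It depends only on $(F_i,n_i,k)$, and not on the data or the system.

Our resampling map is $A_i=\beta_i\circ a_i$. It changes the mean of $r_i$ by $O(\nu)$. Write $Ay=(A_iy_i)_i$. The corrected estimate
$$\tilde y_i(t)=\beta_i\{\operatorname{arsinh}\hat z_i(t)\}$$
is $A_iy_i(t)$, with $A$ formed from the standardized observed data.

### 3.3 The calibrated lower confidence limit

Fix a number of layers $J\ge0$. Put
$$\tau_0=\nu^{1/4},\qquad\tau=(\tau_D^2+\tau_0^2)^{1/2},\qquad\delta=n^{-(J+1)/2},\qquad\Phi_\delta(x)=\Phi(x/\delta).$$
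With $G$ standard normal and independent of $A$, let
$$T(y)=\frac{\mathcal R(Ay)-\mathcal R(y)+\tau_0G}{\tau(Ay)}.$$

**Algorithm 1** (Mean-preserving calibration).

1. Compute $\tilde y(\cdot)$ from the data.
2. Starting from the constant $c_0$, define recursively
$$\pi_j(y)=E\,\Phi_\delta\{c_j(Ay)-T(y)\},\qquad c_{j+1}=c_j+\frac{1-\alpha-\pi_j}{\Phi'(c_0)}.\tag{5}$$
3. Put $Q=\mathcal R-\tau c_J$.
4. Return $R_J(t)=\sup_{t'\ge t}Q\{\tilde y(t')\}$, truncated to $[0,1]$.

The variable $G$ is integrated out in (5), so $R_J$ is not randomized.

**Theorem 1.** *Let Assumption A hold. Fix $\alpha\in(0,1)$, $0<\eta'<\eta<1/2$ and $J\ge0$. There are constants $C$ and $n_0$, depending only on these quantities and the list of distributions, such that the following holds for $n\ge n_0$.*

*(a) For every data set, $R_J(t)$ lies in $[0,1]$ and is nonincreasing in $t$.*

*For every $s$, every coherent structure, and all sample sizes, parameters and mission times with $L\le n^{1/2-\eta}$:*

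*(b) The coverage satisfies*
$$\big|P\{R(t)\ge R_J(t)\}-(1-\alpha)\big|\le Cn^{-(J+1)\eta'}.$$

*(c) With $\mathcal H$ and $\tau_D$ evaluated at $y(t)$,*
$$\big\|R_J(t)-\{R(t)+\mathcal H-c_0\tau_D\}\big\|_2\le Cn^{-\eta'}\tau_D.$$

For example, take two layers, as in DBPT. The choice $\eta=0.4$ gives error $O(n^{-1.19})$ whenever $e^L\le\exp(n^{0.1})$. When $e^L$ is polynomial in $n$, as in Proposition 1, any exponent below $3/2$ is attained. More layers give any order for any $\eta$.

**Remark.** Theorem 1 concerns exact bootstrap expectations, as does the theorem of Gong, He and Li. At a single mission time, polynomially many draws suffice, whatever the value of $s$. Suppose that each expectation in (5) is replaced by an average over $B\ge\delta^{-2J-1}$ draws, independent between layers and reused within a layer. Then $Q\{\tilde y(t)\}$ still satisfies (b). This is proved at the end of Appendix A.5.

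## 4 The Range of Validity

Theorem 1(c) implies that $P\{0\le R(t)-R_J(t)\le x\tau_D\}\to\Phi(c_0)-\Phi(c_0-x)>0$ for each $x>0$. Beyond $L\asymp\sqrt n$, this is incompatible even with first-order exact coverage.

**Theorem 2.** *Let $L_n/\sqrt n\to\infty$. Let $R_L$ be any LCL, possibly randomized, whose coverage tends to $1-\alpha$ uniformly over Weibull series systems with $n_i=n$, $t=1$ and $L\le L_n$. Then, along some sequence of these systems,*
$$P(0\le R-R_L\le x\tau_D)\to0\qquad\text{for every }x>0.$$
*One such sequence has $R\to1/2$, and another has $s=2$. Along the latter,*
$$\sqrt n\,\Big|\frac{\log(1-R_L)}{\log(1-R)}-1\Big|\to\infty\quad\text{in probability}.$$

Thus the exponent $1/2$ is sharp separately for the number of components and for the level of reliability. The last assertion shows that a logarithmic scale does not remove the obstruction.

## 5 Conclusions

Mean-preserving resamples give a monotone LCL of any prescribed order, with constants that do not depend on the system. The number of tests needed per component is $L^{2+o(1)}$, and the exponent two is optimal.

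Some limitations remain. Assumption A is stronger than a moment condition, although it covers the standard lifetime models. The data must be complete, and each component must have its own sample. We have not analyzed numerical error in $\beta_i$ or in the supremum of Step 4. The constants are not explicit and we report no simulations, so we make no claim about very small samples. Censored data and shared component samples are natural next questions.

## Appendix: Proofs

Put $\Lambda=C_0k\log k$, with $C_0$ large, and $\epsilon=\Lambda/\sqrt n\asymp n^{-\eta}\log n$. The condition on $L$ gives $s\le\nu^{-1/8}$, which we assume in A.1–A.5. In particular, $s\nu\epsilon^{-m}\le\nu^{1/2}$ for each fixed $m$ and large $n$.

Constants may depend on the quantities named in Theorem 1 and on fixed orders of moments, derivatives and differences. Each estimate holds for $n$ beyond a threshold with the same dependence. Only finitely many orders are used for a given $J$. We write $X=O_*(x)$ if $\|X\|_p\le C_px$ for every fixed $p$.

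We use three known inequalities.

- **(I1)** A 1-Lipschitz function $X$ of independent log-concave variables of variance one satisfies $P(|X-EX|>x)\le Ce^{-cx}$, with absolute constants. This follows from the Poincaré inequality (Bobkov, 1999), tensorization, and Gromov and Milman (1983).
- **(I2)** If $X,Y$ are complex, $p\ge2$ and $E(Y\mid X)=0$, then $\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2$. Indeed, $x\mapsto\|X+xY\|_p^2$ has derivative zero at $0$ and second derivative at most $2(p-1)\|Y\|_p^2$.
- **(I3)** For Bernoulli laws, with $q=1-r$, $\mathrm{KL}(\tilde r\,\|\,r)\ge(\tilde r-r)^2\log(r/q)/(r-q)$ (Ordentlich and Weinberger, 2005). The coefficient is at least $\log(1/rq)$, because $r\log r\ge q\log q$ for $q\le1/2$.

### A.1 One component

We omit the index $i$, except in $n_i$. Put $\rho=|\bar Z|+|\log M|$. As a function of $z$, $w=\langle z\rangle f+\nu/\langle z\rangle$.

**Lemma 1.** *We have $E\exp(c\sqrt{n_i}\rho)\le C$. Also, with $C$ independent of $m$,*
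$$\langle z\rangle^{m+1}|f^{(m)}(z)|\le C\Lambda^mw,\qquad0\le m\le2k.\tag{6}$$

*Proof.* The variables $\sqrt{n_i}\bar Z$ and $\sqrt{n_i-1}\,M$ are 1-Lipschitz, and $EM^2=1$. By (I1), $P(|\bar Z|+|M-1|>x)\le Ce^{-c\sqrt{n_i}x}$. It remains to treat $M<1/2$.

With $h=\lfloor n_i/2\rfloor$, the arithmetic–geometric mean inequality gives $M^2\ge\frac14\prod_{j\le h}|Z_{2j}-Z_{2j-1}|^{2/h}$. Since $f$ is bounded, $\|1/M\|_{h/2}\le C$. Hence, for small $c'$,
$$E(M^{-c'\sqrt{n_i}};M<1/2)\le C^{c'\sqrt{n_i}}P(M<1/2)^{1/2}\le C.$$

For (6), let $m\ge1$ and $x=m+\ell(z)$. On the disc about $z$ of radius $\langle z\rangle m/(Kx\log x)$, Assumption A2 gives $|f|\le e^mf(z)$. Cauchy's estimate yields
$$\langle z\rangle^m|f^{(m)}(z)|\le f(z)(Cx\log x)^m.$$
This proves (6) when $\ell\le2k$.

Otherwise write $\ell=2ku$ with $u>1$. Log-concavity gives $\langle z\rangle\le C\ell$, so $\langle z\rangle^2f\le Ce^{-\ell/2}=C\nu e^{-k(u-1)}$. Moreover, $x\log x\le Cu^2k\log k$ and $e^{-k(u-1)}u^{2m}\le C^m$. The left side of (6) is therefore at most $C\Lambda^m\nu/\langle z\rangle$. ∎

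For functions of $y$, put
$$|u|_m=\max_{0\le j\le m}\sup_y\frac{|u^{(j)}(y)|}{\Lambda^jw(y)}.$$
Then $|u'|_m\le\Lambda|u|_{m+1}$. By (6), $|r'|_m+|w|_m\le C$ for fixed $m$, and $w(y+x)\le e^{C\Lambda|x|}w(y)$. Write $\Delta_Au=u\circ A-u$.

**Lemma 2.** *The map $\beta$ is well defined, $1/2\le\beta'\le2$, and $\sup|A'|=O_*(1)$. For fixed $m$,*
$$\sup_y|E\Delta_Ar|\le C\nu,\qquad|\Delta_Ar-H|_m=O_*(\Lambda/n_i),\qquad|\Delta_Au|_m\le Wn_i^{-1/2}|u'|_m,\tag{7}$$
*where $W=O_*(1)$ does not depend on $u$.*

*Proof. Step 1: high-order bias.* In the coordinate $z$, for $m\le2k+1$, put
$$[u]_m=\max_{0\le j\le m}\sup_z\frac{\langle z\rangle^j|u^{(j)}(z)|}{\Lambda^jw}.$$
Let $[u]_m'$ be the same maximum over $1\le j\le m$.

Let $\gamma_x$ be $z\mapsto z+x$ or $z\mapsto e^xz$. It changes $y$ and $\log\langle z\rangle$ by at most $|x|$. Since $m\le\Lambda$, it follows that $[u\circ\gamma_x]_m\le e^{C\Lambda|x|}[u]_m$. The two generators, $u'$ and $zu'$, have $[\cdot]_{m-1}$ at most $2\Lambda[u]'_m$. Integrating along the translation and the dilation in (2) gives
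$$[u\circ a-u]_{m-1}\le2\Lambda\rho e^{C\Lambda\rho}[u]_m'.$$
By Lemma 1, $[(\mathrm{Id}-\mathsf P)u]_{m-1}\le C\Lambda n_i^{-1/2}[u]'_m$, with $C$ independent of $m$. By (6), $[\bar F]'_{2k+1}\le C/\Lambda$. Therefore
$$[(\mathrm{Id}-\mathsf P)^j\bar F]_k\le Cn_i^{-1/2}(C\Lambda n_i^{-1/2})^{j-1},\qquad1\le j\le k+1.\tag{8}$$
For fixed $m$, a change of variable gives $|u|_m\le C[u]_m$.

*Step 2: linearization.* In the coordinate $y$, translation and dilation are the flows of $\operatorname{sech}y$ and $\tanh y$. These functions have bounded derivatives of every order. Thus $\zeta=a-\mathrm{id}$ satisfies $|\zeta|\le\rho$ and, in the uniform $C^m$ norm,
$$\zeta=-\bar Z\operatorname{sech}y-\log M\tanh y+O(\rho^2e^{C\rho}).$$
Also $\log M=(2n_i)^{-1}\sum_j(Z_j^2-1)+O_*(1/n_i)$, $|r''|_m\le C\Lambda$ and $e^{C\Lambda\rho}=O_*(1)$. Taylor's formula gives
$$|r\circ a-r-H|_m=O_*(\Lambda/n_i).\tag{9}$$
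Taking expectations in (9) bounds the first term of $g$, and (8) bounds the others. Hence $|g|_m\le C\Lambda/n_i$.

*Step 3: the correction.* The integral of $w$ over $[y,y+1/\Lambda]$, or over $[y-1/\Lambda,y]$, is at least $cw(y)/\Lambda>|g(y)|$. So (4) has a unique solution $\beta=\mathrm{id}+b$, and $|b|\le C\Lambda/n_i$. Differentiation gives
$$b'=-\frac{g'+b\int_0^1w'(y+xb)\,dx}{w(y+b)}.$$
By induction, $|b^{(m)}|\le C\Lambda^{m+1}/n_i$. This proves the claims about $\beta'$ and $A'$. It also gives $|r\circ\beta-r|_m\le C\Lambda/n_i$, which together with (9) proves the second bound in (7).

By (4), $r\circ\beta=r+g+\nu\int_y^{\beta(y)}\operatorname{sech}$. Furthermore, $\mathsf P(r+g)=r-(\mathrm{Id}-\mathsf P)^{k+1}r$. The first bound in (7) now follows from (8).

Finally, $\tilde\zeta=A-\mathrm{id}$ satisfies $|\tilde\zeta|\le\rho+C\Lambda/n_i$ and $\sup|\tilde\zeta^{(m)}|=O_*(\Lambda^mn_i^{-1/2})$. Differentiating $\Delta_Au=\tilde\zeta\int_0^1u'(y+x\tilde\zeta)\,dx$ gives the third bound. ∎

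### A.2 An inequality for reliability polynomials

An *event polynomial* is the multilinear extension of a $\{0,1\}$-valued function. Examples are $\psi$, $1-\psi$ and, by coherence, each $I_i$. For $S\subset\{1,\dots,s\}$, write $b_S=\prod_{i\in S}b_i$ and $\partial_S=\prod_{i\in S}\partial/\partial r_i$.

**Lemma 3.** *Let $p\ge2$ and*
$$0\le b_i\le r_iq_i\min\big[1,\{\log(1/r_iq_i)/(2k)\}^{1/2}\big].$$
*Let $\xi_i=\xi_i^0+m_i+e_i$ be complex, with the pairs $(\xi_i^0,e_i)$ independent over $i$. Suppose that:*

- *$E\xi_i^0=0$ and $2(p-1)\|\xi_i^0\|_p^2\le b_i^2$;*
- *the $m_i$ are constants with $|m_i|\le\theta_ib_i/\sqrt2$, where $\sum_i\theta_i^2\le1$;*
- *$\|e_i\|_p\le\nu'\le1/s$.*

*Then, for every event polynomial $P$,*
$$\|P(r+\xi)\|_p\le C\{P(r)+\nu+s\nu'\},$$
$$\|\psi(r+\xi)-\psi(r)\|_p\le C\Big\{\sum_ib_i^2(I_i+\nu)^2\Big\}^{1/2}+Cs\nu'.$$

*Proof.* For a multilinear $U$, put $\|U\|_b^2=\sum_Sb_S^2\{\partial_SU(r)\}^2$.

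Let $v\ge0$ be a function on $\{0,1\}$ with mean one under the Bernoulli$(r_i)$ law. Put $\tilde r=r_iv(1)$, so that $\tilde r-r_i=r_iq_i\{v(1)-v(0)\}$. Jensen's inequality and (I3) give
$$\|v\|_{1+1/k}^2\ge\exp\Big\{\frac{2\,\mathrm{KL}(\tilde r\,\|\,r_i)}{k+1}\Big\}\ge1+b_i^2\{v(1)-v(0)\}^2.$$
The map $v\mapsto Ev\pm b_i\{v(1)-v(0)\}$ preserves positivity. It is therefore a contraction from $L^{1+1/k}$ to $L^2$ of a uniform sign. Such contractions tensorize by Minkowski's inequality (Bonami, 1970). Hence
$$\|P\|_b\le P(r)^{k/(k+1)}\le\min[1,\,e\{P(r)+\nu\}].$$
It follows that
$$\|\psi-\psi(r)\|_b^2\le\sum_ib_i^2\|I_i\|_b^2\le e^2\sum_ib_i^2(I_i+\nu)^2.$$

Induction on $s$ using (I2) gives $\|U(r+\xi^0)\|_p\le\|U\|_{b/\sqrt2}$. Expanding in $m$ and applying Cauchy–Schwarz,
$$\|U(r+\xi^0+m)\|_p\le\sum_S\theta_S2^{-|S|/2}b_S\|\partial_SU\|_{b/\sqrt2}\le\prod_i(1+\theta_i^2)^{1/2}\|U\|_b\le\sqrt e\,\|U\|_b.$$

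It remains to add the $e_i$. The polynomial $\partial_SP$ is a signed sum of $2^{|S|}$ event polynomials in the coordinates outside $S$. By independence, adding the $e_i$ changes $P$ in $L^p$ by at most $\sqrt e\{(1+2\nu')^s-1\}\le Cs\nu'$. ∎

### A.3 Repeated resampling

To absorb $G$, add a coordinate $y_0$ with $n_0=n$, standard normal $Z_{0j}$, and $A_0y_0=y_0-\bar Z_0$. Put
$$G=\sqrt n\,\bar Z_0,\qquad\mathcal R^+=\mathcal R-\tau_0\sqrt n\,y_0,\qquad\mathcal H^+=\mathcal H+\tau_0G.$$
Then $T=\Delta_A\mathcal R^+/(\tau\circ A)$ and $\tau^2=E(\mathcal H^+)^2$. From now on, $\partial_i=\partial/\partial y_i$.

A *field* is an operator
$$V=\sum_{i=0}^s\theta_in_i^{-1/2}v_i(y_i)\,\partial_i,\qquad\sum_i\theta_i^2\le1,$$
with constant $\theta_i$, $v_0=1$, and $v_i\in\{\operatorname{sech},\tanh\}$ for $i\ge1$. A *word* of length $d$ is a product $\mathcal W=\mathcal L_1\cdots\mathcal L_d$. Each letter is either a field or a difference $\Delta_{A'}$ for a fresh independent copy $A'$ of $A$. The subword with positions in $S$ is $\mathcal W_S$.

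Let $u$ be a possibly random function, independent of the letters. Write $u\in\mathcal T(h)$ if
$$\mathcal Wu(y)=O_*\{h(y)\epsilon^d\}$$
for each $d\ge0$, uniformly in $y$ and in words of length $d$. If $u\in\mathcal T(h)$ is independent of $A$, then $Vu,\Delta_Au\in\mathcal T(\epsilon h)$ and $u\circ A\in\mathcal T(h)$.

Three rules will be used.

*Expectations.* Integrating out the randomness of $u$ preserves $\mathcal T(h)$. For fixed $n$ and $s$, every derivative below is bounded by a polynomial in the $Z_{ij}$ times $\exp(C\sum_i\rho_i)$, so Lemma 1 justifies the interchange.

*Products.* We have $\Delta(u\tilde u)=\tilde u\Delta u+u\Delta\tilde u+\Delta u\Delta\tilde u$. Hence $\mathcal W(u\tilde u)$ is a sum of terms $\mathcal W_Su\,\mathcal W_{S'}\tilde u$ with $S\cup S'=\{1,\dots,d\}$. By Hölder's inequality, $\mathcal T(h)\mathcal T(\tilde h)\subset\mathcal T(h\tilde h)$.

*Chain rule.* We have $\Delta\varphi(u)=\Delta u\int_0^1\varphi'(u+x\Delta u)\,dx$. By induction, $\mathcal W\varphi(u)$ is a finite sum of integrals, with bounded deterministic weights, of terms
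$$\varphi^{(m)}(u_*)\prod_{l=1}^m\mathcal W_{S_l}u,\qquad m\le d,\quad S_l\ne\emptyset,\quad\bigcup_lS_l=\{1,\dots,d\}.\tag{10}$$
Here $u_*=\prod_j(\mathrm{Id}+x_j\mathcal L_j)u$, where $x_j\in[0,1]$, and $x_j=0$ for fields. Thus $u_*$ is a convex combination of values of $u$ at resampled points.

**Lemma 4.** *We have $V\mathcal R^+,\ \mathcal H^+,\ \Delta_A\mathcal R^+\in\mathcal T(\tau)$ and $\Delta_A\mathcal R^+-\mathcal H^+\in\mathcal T(\epsilon\tau)$. For an event polynomial $P$, evaluated at $r(y)$,*
$$\Delta_AP\quad\text{and}\quad\sum_l\frac{\partial P}{\partial r_l}H_l\quad\text{are}\quad O_*\{\epsilon(P+\nu^{1/2})\}.\tag{11}$$

*Proof.* Let $\chi_i$ be $\Delta_Ar_i$, $H_i$ or $(\Delta_Ar_i-H_i)/\epsilon$, with the same choice for all $i$. By (7), $|\chi_i|_m=O_*(n_i^{-1/2})$ and $\sup|E\chi_i|\le C\nu/\epsilon$.

Fix $y$, $p$ and a word $\mathcal W$ of length $d$. For complex $\lambda_0,\dots,\lambda_d$ of modulus at most $\kappa/\epsilon$, where $\kappa\le1$, put
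$$\mathcal M=\prod_{j=1}^d(\mathrm{Id}+\lambda_j\mathcal L_j),\qquad\xi_i=\mathcal M(r_i+\lambda_0\chi_i)(y)-r_i(y).$$
Let $h_i=w_i(y_i)n_i^{-1/2}/\epsilon$. A field satisfies $|Vu|_m\le C|\theta_i|n_i^{-1/2}|u'|_m$ on functions of $y_i$. Together with (7), this gives $\|\xi_i\|_p\le C\kappa h_i$.

The terms of $\xi_i$ that contain a field have total mean at most $C\kappa\bar\theta_ih_i$. Here $\bar\theta_i$ is the largest $|\theta_i|$ among the fields, so $\sum_i\bar\theta_i^2\le d$. In each remaining term, integrate first over $\chi_i$ or over the map in the rightmost letter. These terms then have total mean at most $C\nu\epsilon^{-d-2}$.

If $|r_i'(y_i)|<\nu$, then $\|\xi_i\|_p\le C\nu/\epsilon$. In this case take $b_i=0$ and $e_i=\xi_i$. Otherwise Assumption A1 gives $\ell(z_i)\le2k$ and
$$w_i\le2|r_i'|\le C\Lambda\,r_iq_i\{\log(1/r_iq_i)/(2k)\}^{1/2}.$$
So $b_i=ch_i$ is allowed in Lemma 3. For $\kappa$ small enough, that lemma applies with $\nu'=C\nu\epsilon^{-d-2}$. Using (3),
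$$\|\psi(r+\xi)-\psi(r)\|_p\le C\tau/\epsilon,\qquad\|P(r+\xi)\|_p\le C(P+\nu^{1/2}).\tag{12}$$

The operator $\mathcal M$ preserves products modulo the ideal generated by $\lambda_j^2-\lambda_j$ for differences and $\lambda_j^2$ for fields. Apply to $\psi(r+\xi)$ the difference between $\lambda_j=1$ and $\lambda_j=0$ for each difference letter, and the derivative at $\lambda_j=0$ for each field. These operations annihilate the ideal, so the result is $\mathcal W\psi(r+\lambda_0\chi)(y)$.

By (12) and Cauchy's estimate, this polynomial in $\lambda_0$ has $L^p$ norm at most $C\tau\epsilon^{d-1}$ on $|\lambda_0|\le\kappa/\epsilon$. When $d=0$, we subtract $\psi(r)$ first. Setting $\lambda_0=0$ gives $V\mathcal R\in\mathcal T(\tau)$. Cauchy's estimate in $\lambda_0$ gives
$$\sum_iI_i\chi_i\in\mathcal T(\tau),\qquad\psi(r+\chi)-\psi(r)-\sum_iI_i\chi_i\in\mathcal T(\epsilon\tau).$$
The three choices of $\chi$ now give the stated memberships, since coordinate $0$ adds only terms that are constant in $y$ and are $O_*(\tau_0)$. The same argument applied to the second bound in (12), with $d=0$, gives (11). ∎

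Taking $P=\psi$ and $P=1-\psi$ in (11) shows that
$$\tau_D\le C\epsilon\{\min(\mathcal R,1-\mathcal R)+\nu^{1/2}\}.\tag{13}$$

**Lemma 5.** *We have $\{\tau(Ay)/\tau(y)\}^{\pm1}=O_*(1)$ and $\tau^{\pm1}\in\mathcal T(\tau^{\pm1})$.*

*Proof.* By Lemma 4, $\tau^2=E(\mathcal H^+)^2\in\mathcal T(\tau^2)$. In particular, $|V\log\tau|\le C\epsilon$ for every field. Since $\operatorname{sech}^2+\tanh^2=1$, it follows that $\sum_i(\partial_i\log\tau)^2/n_i\le C\epsilon^2$.

Define $\tilde A$ by replacing each $M_i$ by $\max(M_i,1/2)$. Then $\tilde A_iy_i$ is $Cn_i^{-1/2}$-Lipschitz in the $Z_{ij}$. Hence $\log\{\tau(\tilde Ay)/\tau(y)\}$ is $C\epsilon$-Lipschitz. Its median is $O(\epsilon)$, because $\Delta_A\tau^2=O_*(\epsilon\tau^2)$ and $P(\tilde A\ne A)\le Cse^{-c\sqrt n}$. By (I1), it has bounded exponential moments of each fixed order.

On the event $\tilde A\ne A$, the ratio and its inverse are at most $2/\tau_0$, by (13). This event contributes $o(1)$ to each moment, since $k=o(\sqrt n)$. The first claim follows, and it extends to finite compositions by conditioning. Now apply (10) to $u=\tau^2$ and $\varphi(x)=x^{\pm1/2}$. ∎

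### A.4 Coverage functions

Write $E_A$ for integration over the variables $Z_{ij}$, $i\ge0$, that define $A$.

**Lemma 6.** *Let $u\in\mathcal T(1)$ and $\tilde u\in\mathcal T(h)$ be nonrandom, with $h$ constant. Put $Y=x+u\circ A-T$. For each $j\ge0$, uniformly in $x\in\mathbb R$,*
$$E_A\{\Phi_\delta^{(j)}(Y)\,\tilde u\circ A\}\in\mathcal T(h),\qquad E_A\{\Phi_\delta^{(j)}(Y)\,\Delta_A\tilde u\}\in\mathcal T(\epsilon h).$$

*Proof.* Fix $y$. Choose each $v_i$ with $v_i(y_i)^2\ge1/2$, and choose a unit vector $\theta$ proportional to $(n_i^{-1/2}v_i\partial_i\mathcal R^+(y))_i$. By (3), the resulting field has $\kappa=V\mathcal R^+(y)/\tau(y)\asymp1$.

Put $\tilde v_i(z)=z$ if $v_i=\tanh$, and $\tilde v_i=1$ otherwise. Define
$$D=-\sum_{i,l}\theta_in_i^{-1/2}\tilde v_i(Z_{il})\frac{\partial}{\partial Z_{il}},\qquad\mathcal S=\sum_{i,l}\theta_in_i^{-1/2}\frac{(\tilde v_if_i)'}{f_i}(Z_{il}).$$
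Integration by parts gives $E_A(DX)=E_A(X\mathcal S)$.

By Assumption A2, $(\tilde v\,d/dz)^m\{(\tilde vf)'/f\}$ is bounded by $C\ell\log^{m+1}\ell$, which has all moments under $F$. The summands of $\mathcal S$ are centered, so $\mathcal S=O_*(1)$ by (I2). For $m\ge1$, $\|D^m\mathcal S\|_p\le C\sum_in_i(|\theta_i|n_i^{-1/2})^{m+1}\le C$.

By (2), $D^m(U\circ A)=V^m(U\circ A)$ for nonrandom $U$. Also, $D$ commutes with words and annihilates functions that do not involve $A$. Thus, for $m\ge1$,
$$D^m\Delta_A\mathcal R^+\in\mathcal T(\epsilon^{m-1}\tau),\qquad D^m(\tau^{-1}\circ A)\in\mathcal T(\epsilon^m/\tau).$$
The product rule gives
$$Y-x\in\mathcal T(1),\qquad DY+V\mathcal R^+/\tau\in\mathcal T(\epsilon),\qquad D^mY\in\mathcal T(\epsilon)\quad(m\ge2).\tag{14}$$
All $D$-derivatives of $\tilde u\circ A$ lie in $\mathcal T(h)$, and those of $\Delta_A\tilde u$ lie in $\mathcal T(\epsilon h)$.

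Apply a word of length $d$ to either expectation in the statement, and evaluate at $y$. By the product rule and (10), the result consists of terms $E_A\{\Phi_\delta^{(l)}(Y_*)X\}$ with $l\le j+d$. Here $D^mX=O_*(h')$ for all $m\ge0$, where $h'=h\epsilon^d$ in the first case and $h'=h\epsilon^{d+1}$ in the second. By (14), $\mathcal E=1+DY_*/\kappa$ and all its $D$-derivatives are $O_*(\epsilon)$.

We show by induction on $l$ that each such term is $O_*(h')$. This is clear for $l=0$. For $l\ge1$, choose $m$ with $\epsilon^m\le\delta^l$ and put
$$X_1=-\kappa^{-1}X(1+\mathcal E+\dots+\mathcal E^{m-1}).$$
Then $X=X_1DY_*+X\mathcal E^m$, and so
$$E_A\{\Phi_\delta^{(l)}(Y_*)X\}=E_A\{\Phi_\delta^{(l-1)}(Y_*)(X_1\mathcal S-DX_1)\}+E_A\{\Phi_\delta^{(l)}(Y_*)X\mathcal E^m\}.$$
The induction hypothesis applies to the first term. The second is $O_*(\delta^{-l}\epsilon^mh')=O_*(h')$. ∎

Choose $\gamma\in(0,1)$ so that $\bar\epsilon=\epsilon^{1-\gamma}\le n^{-\eta'}$ for large $n$.

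**Lemma 7.** *For $j=0,1$, we have $E\Phi_\delta^{(j)}(c_0-T)-\Phi^{(j)}(c_0)\in\mathcal T(\bar\epsilon)$.*

*Proof.* Fix a word $\mathcal W$ of length $d$, and put $\|\varphi\|=\max_{l\le d+3}\sup|\varphi^{(l)}|$. We first show that
$$\mathcal W\{E\varphi(T)-E\varphi(G)\}=O_*(\|\varphi\|\epsilon^{d+1}).\tag{15}$$
Let $T_0=\mathcal H^+/\tau$. Lemmas 4 and 5 give $T_0\in\mathcal T(1)$ and $T-T_0\in\mathcal T(\epsilon)$. Write $\varphi(T)-\varphi(T_0)$ as $T-T_0$ times an average of $\varphi'$. The product and chain rules then allow us to replace $T$ by $T_0$ in (15).

By (10), $\mathcal W\varphi(T_0)=\epsilon^d\Psi(X)$, where $X=(\epsilon^{-|S|}\mathcal W_ST_0(y))_S=O_*(1)$. The third derivatives of $\Psi$ are at most $C\|\varphi\|(1+|X|)^d$.

Conditionally on the letters, $X$ is a sum of independent centered vectors $B_i\,(Z_{il},Z_{il}^2-1)^\top$, with fixed matrices $B_i$. These satisfy $\sum_in_i|B_i|^2\le CE_A|X|^2$, and therefore
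$$\sum_in_i|B_i|^3\le Cn^{-1/2}(E_A|X|^2)^{3/2}.$$
Replace the pairs $(Z_{il},Z_{il}^2-1)$, one at a time, by Gaussian pairs with the same covariance. Taylor's formula and (I2) bound the total change in $E_A\Psi(X)$ by $Cn^{-1/2}\|\varphi\|(1+E_A|X|^2)^C$. After this replacement, $T_0$ is exactly standard normal at every $y$. This proves (15).

Now put $\Pi(x)=\mathcal W\{E\Phi_\delta^{(j)}(x-T)-E\Phi_\delta^{(j)}(x-G)\}$. By Lemma 6, every derivative of $\Pi$ is $O_*(\epsilon^d)$, uniformly in $x$. Convolve $\Pi$ with a smooth compactly supported kernel of bandwidth $h\le1$, integral one, and vanishing moments of orders $1,\dots,m-1$. This changes $\Pi$ by $O_*(h^m\epsilon^d)$. By (15), the convolution is $O_*(h^{-d-4}\epsilon^{d+1})$.

Taking $h=\epsilon^{\gamma/(d+4)}$ and $m$ large gives $\Pi(c_0)=O_*(\bar\epsilon\epsilon^d)$. Finally, $E\Phi_\delta^{(j)}(c_0-G)-\Phi^{(j)}(c_0)$ is a constant of order $\delta^2\le\epsilon$. ∎

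### A.5 Proof of Theorem 1

Part (a) holds by construction.

*Step 1: calibration.* Put $d_j=c_{j+1}-c_j=(1-\alpha-\pi_j)/\Phi'(c_0)$. We claim that
$$d_j\in\mathcal T(\bar\epsilon^{\,j+1}).\tag{16}$$
Lemma 7 gives the case $j=0$. Assume the claim up to $j$, and put $u_x=c_j+xd_j$ for $0\le x\le1$. Then $u_x-c_0\in\mathcal T(\bar\epsilon)$. From (5),
$$\Phi'(c_0)\,d_{j+1}=d_j\int_0^1\big\{\Phi'(c_0)-E\Phi_\delta'(u_x\circ A-T)\big\}\,dx-\int_0^1E\big\{\Phi_\delta'(u_x\circ A-T)\,\Delta_Ad_j\big\}\,dx.$$
By Lemma 6, the last integral is in $\mathcal T(\epsilon\bar\epsilon^{\,j+1})$. In the first integral, replacing $u_x$ by $c_0$ makes a change in $\mathcal T(\bar\epsilon)$, by Lemma 6 applied to $\Phi_\delta''$ and $\tilde u=u_x-c_0$. What remains is in $\mathcal T(\bar\epsilon)$ by Lemma 7. The product rule proves (16). In particular,
$$\sup_y|\pi_J-(1-\alpha)|\le C\bar\epsilon^{\,J+1},\qquad\sup_y|c_J-c_0|\le C\bar\epsilon.\tag{17}$$

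*Step 2: the supremum over time.* For $i\ge1$, put $\omega_i=w_i(I_i+\nu^{1/2})$. By (11) and the bound $w(y+x)\le e^{C\Lambda|x|}w(y)$, we have $\omega_i(Ay)=O_*\{\omega_i(y)\}$. By (7) and (11), both
$$\partial_i\Delta_A\mathcal R=I_i(Ay)\,(r_i\circ A_i)'-I_ir_i'\qquad\text{and}\qquad\partial_i\mathcal H=I_iH_i'+r_i'\sum_l\frac{\partial I_i}{\partial r_l}H_l$$
are $O_*(\epsilon\omega_i)$. Hence $|\partial_i\tau|\le\|\partial_i\mathcal H\|_2\le C\epsilon\omega_i$. Lemma 5 then gives $\partial_iT=O_*(\epsilon\omega_i/\tau)$.

Put $Y_j=c_j\circ A-T$. We have $0\le\Phi_\delta'\le1/\delta$, and $E\Phi_\delta'(Y_j)\le C$ by Lemma 6. Hölder's inequality gives $|\partial_i\pi_j|\le C\delta^{-1/p}\|\partial_iY_j\|_p$. By induction on $j$,
$$|\partial_ic_j|\le C\delta^{-j/p}\epsilon\,\omega_i/\tau.$$
Taking $p$ large yields $|\partial_i(\tau c_J)|\le\omega_i$ for large $n$. Since $\partial_i\mathcal R=-I_i|r_i'|$, it follows that
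$$\partial_iQ(y)\le\nu\operatorname{sech}y_i+\nu^{1/2}w_i(y_i)\qquad\text{for all }y.$$
The right side has integral at most $2\nu^{1/2}$ over the real line. Each $\tilde y_i(t)$ increases with $t$. Thus, for every data set,
$$0\le\Gamma:=\sup_{t'\ge t}Q\{\tilde y(t')\}-Q\{\tilde y(t)\}\le2s\nu^{1/2}\le2\nu^{3/8}.\tag{18}$$

*Step 3: coverage.* Take $y=y(t)$, so that $\tilde y(t)=Ay$. Since $0<R(t)<1$, truncation does not affect coverage. The coverage event is
$$Y_J\ge(\Gamma-\tau_0G)/\tau(Ay).$$
The bound on $L$ and (3) give $\tau_D(y)\ge c\nu^{1/8}$. By (18) and Lemma 5, the right side is $O_*(\nu^{1/8})$. It therefore lies in $[-\delta,\delta]$ except with probability $O(\delta)$.

Lemma 6 gives $\sup_xE\Phi_\delta'(x+Y_J)\le C$. So $Y_J$ gives probability at most $C\delta$ to every interval of length $\delta$. Consequently the coverage probability and $\pi_J(y)=E\Phi_\delta(Y_J)$ are both within $C\delta$ of $P(Y_J\ge0)$. Together with (17), this proves (b).

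*Step 4: precision.* Let $X=Q(Ay)+\Gamma-R(t)$. We have $\tau(y)=\tau_D(y)\{1+O(\nu^{1/8})\}$. Lemmas 4 and 5, with (17) and (18), give
$$X=\mathcal H-c_0\tau_D+O_*(\bar\epsilon\tau_D).$$
Truncation changes $X$ by at most $X^2/\min\{R(t),1-R(t)\}$. This minimum is at least $\nu^{1/8}$, so (13) shows that the change is $O_*(\epsilon\tau_D)$. This proves (c). ∎

*Proof of the remark on finite resampling.* Let $\hat c_j$ be the simulated version of $c_j$, and put $E_j=\sup_y\|\hat c_j(y)-c_j(y)\|_2$. The function $\hat c_j$ is independent of the draws used to form $\hat c_{j+1}$. Hence $E_{j+1}\le C\delta^{-1}E_j+CB^{-1/2}$, with $E_0=0$. Therefore $E_J\le C\delta^{1-J}B^{-1/2}\le C\delta^{3/2}$. At $\tilde y(t)$, the simulation error exceeds $\delta$ with probability $O(\delta)$, and Step 3 applies with $\Gamma=0$. ∎

### A.6 Proof of Proposition 1

For normal samples, $E(1/M)=1+3/(4n)+O(n^{-2})$. Suppose that $\langle z\rangle^mu^{(m)}(z)$ is bounded for $m\le3$. Taylor's formula and Lemma 1 give, uniformly in $z$,
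$$Eu(\hat z)=u(z)+\frac1n\Big\{\frac{3z}4u'(z)+\frac{2+z^2}4u''(z)\Big\}+O(n^{-3/2}).$$
For $u=1-\Phi$, the expression in braces is $z(z^2-1)\Phi'(z)/4$. Apply the expansion twice at $z=-1/2$. A first-layer component replicate then has unconditional mean
$$r^*=\Phi(1/2)+\frac{3\Phi'(1/2)}{16n}+O(n^{-3/2}).$$
By multilinearity and Hoeffding's inequality, a system replicate $\hat R^*$ satisfies
$$E(1-\hat R^*)=P\{\mathrm{Bin}(s,r^*)<s\Phi(1/2)\}\le e^{-cn}.$$
The central limit theorem gives $R(t)\to1/2$. By Markov's inequality and a union bound, the probability that some replicate is at most $R(t)$ is $O(Be^{-cn})$, which tends to zero. ∎

### A.7 Proof of Theorem 2

Use the form $\bar F(z)=\exp(-e^z)$, and let $l=L_n/4$. For fixed $h\in\mathbb R^2$ and large $n$, give components $i=1,2$ the parameters $\mu_i=l$ and $1/\sigma_i=1-h_i/\sqrt n$. Then $z_i=-l+lh_i/\sqrt n$.

We consider two systems. In the first there are no other components, and we put $R^\circ=1$. In the second we add $m=\lceil e^{3l}\rceil$ components of reliability $2^{-1/m}$, not depending on $h$, and put $R^\circ=1/2$. In both,
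$$R_h=R^\circ\exp(-e^{z_1}-e^{z_2}),$$
and $L\le L_n$ for large $n$. At $h=0$, (3) gives $\tau_D\le Ce^{-l}l/\sqrt n$.

Define the nonincreasing map
$$\kappa_n(x)=\frac{\sqrt n}l\{l+\log\log(R^\circ/x)\},$$
with value $-\infty$ for $x\ge R^\circ$ and $+\infty$ for $x\le0$. Since $l/\sqrt n\to\infty$, we have $\kappa_n(R_h)\to\max(h_1,h_2)$. Coverage is the event $\kappa_n(R_L)\ge\kappa_n(R_h)$.

The scale family is locally asymptotically normal. Its log-likelihood ratio is $h\cdot X_n-\iota|h|^2/2+o_P(1)$, where $X_n\Rightarrow N(0,\iota\,\mathrm{Id})$ under $h=0$. Every subsequence has a further subsequence along which $(\kappa_n(R_L),X_n)\Rightarrow(U,X)$ in $[-\infty,\infty]\times\mathbb R^2$. Put
$$p(h,x)=E\{1(U\ge x)\exp(h\cdot X-\iota|h|^2/2)\}.$$
By Le Cam's third lemma, $p(h,x)=1-\alpha$ whenever $x=\max(h_1,h_2)$ is not an atom of $U$.

Let $x<x'$ be real numbers that are not atoms of $U$. The function $h_2\mapsto p((x,h_2),x)$ is analytic and equals $1-\alpha$ for $h_2\le x$. It is therefore constant, and so
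$$p((x,x'),x)=1-\alpha=p((x,x'),x').$$
Hence $P(x\le U<x')=0$, and $U$ is almost surely infinite. It follows that $|\kappa_n(R_L)|\to\infty$ in probability under $h=0$.

Take $R=R_0$, the reliability at $h=0$. On the event $0\le R-R_L\le x\tau_D$,
$$0\le\kappa_n(R_L)\le\frac{\sqrt n}l\log\Big(2+\frac{Cxl}{\sqrt n}\Big)\to0.$$
This event therefore has vanishing probability. When $s=2$, the event $\sqrt n\,|\log(1-R_L)/\log(1-R)-1|\le x$ also forces $\kappa_n(R_L)$ to be bounded. Its probability tends to zero as well. ∎
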